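\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\hI}{\hat{\mathcal I}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\newcommand{\lin}{\ell^{\rm in}}
\newcommand{\lout}{\ell^{\rm out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\title{Outlier Identification for Robust PCA at Every Rank: A Sharp Threshold and a Parameter Free Algorithm that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
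\begin{document}
\maketitle

\begin{abstract}
We study robust PCA with $N$ points in $\mathbb R^n$, of which $N_\cI$ are uniform on the unit sphere of a random $r$ dimensional subspace and the rest are uniform on the whole sphere. Menon and Kalyani showed that a parameter free threshold on the minimum angle removes all outliers with probability $1-1/N$. For $r\ge(1/3+\epsilon)n$, that rule also removes almost all inliers. We determine, with sharp constants, when the same guarantee is compatible with keeping every inlier. The result covers all ranks and outlier fractions, provided $N_\cI\to\infty$ and $\log N=o(n)$, and a parameter free rule attains the threshold. For a fixed outlier fraction and $N_\cI\le(1-\epsilon)n$, the largest admissible rank is $n-(2+\sqrt8+o(1))\sqrt{n(n-N_\cI)\log N/N_\cI}$, and a non iterative algorithm reaches it in $O(N^2n\log N)$ operations. Knowing the rank does not change this constant. Knowing the number of outliers as well lowers it to exactly $2+\sqrt6$.
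\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) can be ruined by a few points that do not share the low rank structure of the others. In the outlier model of robust PCA \cite{LM}, the inlier columns of the data matrix lie in an $r$ dimensional subspace of $\mathbb R^n$, and a fraction $\gamma$ of the $N$ columns are outliers. A natural remedy is to delete the outliers and run ordinary PCA on what remains. Usually neither $r$ nor $\gamma$ is known.

Menon and Kalyani \cite{MK} proposed an algorithm, ROMA, that needs neither. It keeps a point when the smallest angle it makes with another point is below a threshold depending only on $n$ and $N$. Their main theorem \cite[Theorem 1]{MK} states that all uniformly distributed outliers are then removed with probability at least $1-1/N$, whatever $r$ and $\gamma$ are. Since discarding every point also removes all outliers, the value of such a guarantee depends on when the inliers survive. In this paper we find the best possible answer to that question.

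\subsection{Related work}
The guarantees known to us for this model are of two kinds. The first kind thresholds the angle to the nearest neighbour. The inlier guarantee of Heckel and B\"olcskei \cite{HB} and the explicit rank condition of \cite{MK} both require $r=O(n/\log N)$.

The second kind needs more inliers than dimensions, $N_\cI>r$. It includes the $l_1$ test of Soltanolkotabi and Cand\`es \cite{SC}, Coherence Pursuit \cite{RA} and its normalized form \cite{RL}. The algorithm of Hardt and Moitra \cite{HM} and Tyler's estimator work when $N>n$ and the inlier fraction exceeds $r/n$; Lerman and Zhang \cite{LZ} recently settled the boundary case. Bhaskara et al.\ \cite{BCPV} reach smaller fractions through linear dependencies among tensor powers. Jia and Vijayaraghavan \cite{JV} search for dependent tuples when $r$ is constant. None of these results covers, for example, $r=n/2$ and $N=n/4$, where the data matrix has full column rank.

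The closest work in method is that of Hajek, Wu and Xu \cite{HWX} on a hidden community in a matrix with independent entries and known parameters. Their threshold, like ours, combines a global condition with a local one. We borrow their plan of a rough estimate followed by tests on withheld blocks. Their theorems do not apply here, since the entries of a Gram matrix are dependent, and this dependence changes the threshold when $N_\cI$ is comparable to $n$. Bok, Li and Yu \cite{BLY} study the detection of a geometric community in a random graph, which is a different model.

\subsection{Motivation and proposed approach}
A single angle carries little information when $r$ is close to $n$. We use instead the angle between a point and the span of a set of likely inliers. If the set is chosen without looking at the point, the law of this angle is known exactly for an outlier. Our contributions are as follows.
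\begin{itemize}
\item[i] We give a parameter free rule that has the guarantee of \cite[Theorem 1]{MK} at every sample size and keeps every point that ROMA keeps (Theorem \ref{toip}).
\item[ii] With an exhaustive choice of the set, the rule keeps all inliers above an explicit threshold (Theorem \ref{tach}). Below the threshold, no algorithm with that guarantee does so (Theorem \ref{tconv}).
\item[iii] A fast choice of the set attains the same threshold when $N_\cI\le n$ and the inlier fraction is much larger than $\log\log N/\log N$ (Theorem \ref{tfast}).
\item[iv] We compute the exact cost of being parameter free at a fixed outlier fraction (Theorem \ref{tprice}).
\end{itemize}

\section{Problem setup and notations}
The normalized data are $\mathbf X=[\bx_1,\dots,\bx_N]$ with $\bx_i\in\mathbb S^{n-1}$. The index sets of inliers and outliers are $\cI$ and $\cO$, of sizes $k=N_\cI$ and $m=\gamma N\ge1$. The inlier subspace $\cU$ has dimension $1\le r<n$. For an index set $S$, $\mathbf X_S$ is the corresponding submatrix and $\bP_S$ is the orthogonal projector onto its column span. The standard normal cdf is $F_{\mathcal N}$.

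\begin{definition}
An algorithm that maps $\mathbf X$ to an inlier estimate $\hI$ has the Outlier Identification Property OIP($\alpha$) of \cite{MK} if $\PP(\hI\subseteq\cI)\ge1-\alpha$. It is \emph{exact} along a sequence of problems if $\PP(\hI=\cI)\to1$.
\end{definition}

\begin{definition}
Let $\phi_{ij}=\cos^{-1}|\bx_i^T\bx_j|$. The output of ROMA is $\hI_0=\{i:\min_{j\ne i}\phi_{ij}\le\zeta\}$, where
\[
\zeta=\frac\pi2-\frac{C_N}{\sqrt{n-2}},\qquad C_N=F_{\mathcal N}^{-1}\Big(1-\frac1{2N^2(N-1)}\Big).
\]
\end{definition}

Unless stated otherwise we work in the model of \cite[Assumption 1]{MK}.
\begin{Assumption}\label{a1}
The subspace $\cU$ and the $k$-set $\cI$ are independent and uniformly random. Given them, the points are independent, inliers are uniform on $\cU\cap\mathbb S^{n-1}$, and outliers are uniform on $\mathbb S^{n-1}$.
\end{Assumption}

The error level $\alpha\in[1/N,1)$ is prescribed, and the level of \cite{MK} is $\alpha=1/N$. We write
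\[
L=\log N,\quad c=n-r,\quad \delta=\frac cr,\quad \nu=\frac cn=\frac\delta{1+\delta},\quad \kappa=\frac kn,\quad w_j=\frac j{1-j/n}.
\]

\begin{definition}
The signal strength is
\[
D=\frac12\Big(\frac nr-1-\log\frac nr\Big)=\frac{\delta^2}2\int_0^1\frac{u\,du}{1+u\delta}.
\]
With $A=\big(\sqrt{\log k}+\sqrt{\log(m/\alpha)}\big)^2$ and $h(x)=\int_0^1\frac{u\,du}{1-xu}$, the threshold function is
\[
T(x)=\max\Big\{(1-x)A,\ \frac{\log(N/k)}{h(x)}\Big\}\quad(0\le x<1),\qquad T(x)=0\quad(x\ge1).
\]
\end{definition}
We will show that the transition occurs at $kD=T(\kappa)$. The integral form of $D$ gives
\begin{equation}\label{eD}
\frac{\nu^2}4\le\frac{\delta\nu}4\le D\le\min\Big\{\frac{\delta^2}4,\frac\delta2\Big\},\qquad \nu^2\ge\min\Big\{\frac14,D\Big\}.
\end{equation}

Asymptotic statements refer to sequences of problems with
\begin{equation}\label{ereg}
k\to\infty,\qquad L=o(n),\qquad \alpha\to0.
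\end{equation}
Then eventually $L\le A\le6L$. Since $h\ge1/2$ and $h(x)\to\infty$ as $x\uparrow1$, the functions $T(\cdot)/L$ are equicontinuous and bounded by $6$. We write w.h.p.\ for ``with probability tending to one'' and $o_P$ for $o$ in probability. The letter $C$ denotes constants that do not change along the sequence. To prove that a probability converges, we may and do pass to subsequences.

\section{Algorithm and features}
\subsection{Basic principle and description}
The squared projection of an outlier on the span of $t<r$ inliers has mean $t/n$. For a further inlier the mean is $t/r$. Algorithm 1 tests for this difference. Because $k$ is unknown, it tries every size $t$ in the grid
\[
\cG=\{\lfloor(1+1/B)^j\rfloor:j\ge0\}\cap[1,\min(n,N)-1],\qquad B=\lceil L\rceil,
\]
which has $O(L^2)$ elements. Let $Q_t(z)$ be the probability that a Beta$(\frac t2,\frac{n-t}2)$ variable is at least $z$.

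\begin{algorithm}[h]
\caption{Removal of Outliers using Subspace Angles (ROSA)}
\textbf{Input:} $\mathbf X$ and the level $\alpha$ (by default $1/N$)
\begin{algorithmic}[1]
\State Place each index independently and uniformly in one of the blocks $F_1,\dots,F_B$.
\State For each $b$ and each $t\in\cG$ with $t\le N-|F_b|$, select $t$ indices $S_{b,t}$ outside $F_b$, using only points outside $F_b$.
\State For $i\in F_b$ set $p_i=|\cG|\min_tQ_t(\|\bP_{S_{b,t}}\bx_i\|^2)$, or $p_i=1$ if no $t$ is available.
\State Reset $p_i=0$ if $\bx_i$ passes the span test.
\State Sort $p_{[1]}\ge\dots\ge p_{[N]}$. Let $j^*$ be the least $j$ with $p_{[j]}\le\alpha/(8j)$.
\end{algorithmic}
\textbf{Output:} $\hI=\hI_0\cup\{i:p_i\le\alpha/(8j^*)\}$, or $\hI=\hI_0$ if there is no such $j$.
\end{algorithm}

There are two versions of steps 2 and 4. Ties are broken by index.
\begin{itemize}
\item[i] ROSA\_V selects by volume: $S_{b,t}$ minimizes $\det(\mathbf X_S^T\mathbf X_S)$ over the $t$-sets outside $F_b$. A point passes the span test if it lies in the span of some $n-1$ or fewer other points.
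\item[ii] ROSA\_C selects by coherence. It ranks the indices $j\notin F_b$ by $\sum_{l\notin F_b,\,l\ne j}(\bx_j^T\bx_l)^2$, the score of \cite{RA}, and $S_{b,t}$ consists of the top $t$. A point of $F_b$ passes the span test if it lies in the span of the top $\min(n-1,N-|F_b|)$ points.
\end{itemize}
The first selection resembles the minimum covariance determinant method \cite{Rou}. Step 5 is Hochberg's step-up rule, scaled to allow arbitrary dependence as in Romano and Shaikh \cite{RS}.

\subsection{Feature - Parameter free}
The blocks, the grid and the cutoffs are determined by $n$, $N$ and the error level. Step 5 adapts to the unknown number of outliers:
\begin{equation}\label{estep}
\max_{i\in\cI}p_i\le\frac{\alpha}{8(m+1)}\quad\Longrightarrow\quad j^*\le m+1\ \text{ and }\ \hI\supseteq\cI .
\end{equation}

\subsection{Feature - Complexity}
ROSA\_C forms the Gram matrix once. For each block it performs one sort and one Gram--Schmidt pass over at most $\min(n,N)$ vectors. It is non iterative and takes $O(N^2n\log N)$ operations, against $O(N^2n)$ for ROMA. ROSA\_V is an exhaustive search and does not run in polynomial time.

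\section{Theoretical analysis of the algorithm}
The analysis has four parts:
\begin{itemize}
\item[i] the outlier guarantee at finite sample size;
\item[ii] sufficient conditions for exactness;
\item[iii] the matching impossibility result;
\item[iv] the threshold when the parameters are known.
\end{itemize}
We begin with four lemmas, proved in Appendix \ref{appA}. The first shows that the Gaussian approximation used in \cite{MK} is a true upper bound.

\begin{lemma}\label{lang}
Let $\phi$ be the acute angle between a fixed vector and a uniform point of $\mathbb S^{n'-1}$, $n'\ge3$. For $u\ge0$, $\PP(\phi\le\frac\pi2-u)\le2\big(1-F_{\mathcal N}(u\sqrt{n'-2})\big)$.
\end{lemma}

The second extends the bounds of \cite{DG} for projections. Let $\kl(\mu,z)=\int_\mu^z\frac{y-\mu}{y(1-y)}\,dy$ be the binary relative entropy.

\begin{lemma}\label{lquad}
Let $\bx$ be uniform on $\mathbb S^{n'-1}$, $\bg\sim\mathcal N(0,\mathbf I_{n'})$, $0\preceq\bH\preceq\mathbf I$ and $\mu,z\in(0,1)$.
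\begin{itemize}
\item[a)] $\EE f(n'\bx^T\bH\bx)\le\EE f(\bg^T\bH\bg)$ for convex $f$.
\item[b)] If $\tr\bH=\mu n'$ and $z\ge\mu$, then $\PP(\bx^T\bH\bx\ge z)\le e^{-n'\kl(\mu,z)/2}$. If $\tr\bH\ge\mu n'$ and $z\le\mu$, the same bound holds for $\PP(\bx^T\bH\bx\le z)$.
\end{itemize}
\end{lemma}

The next two lemmas rest on the classical factorization of a Gram determinant into Beta variables. For $0\le j<r$ and $n'\in\{r,n\}$, let $V_{j,n'}\sim\text{Beta}(\frac{n'-j}2,\frac j2)$, with $V_{0,n'}=1$. Put $\psi_j(u)=\log\EE V_{j,n}^{-u/2}$ for $u<n-j$, and
\[
\lin_j=-\tfrac c2\log V_{j,r}-\psi_j(c),\qquad \lout_j=-\tfrac c2\log V_{j,n}-\psi_j(c).
\]
For $|S|\le r$ and $s\le r$ define
\[
\Lambda(S)=-\frac c2\log\det(\mathbf X_S^T\mathbf X_S)-\sum_{j<|S|}\psi_j(c),\qquad d_j=\EE\lin_j,\qquad K_s=\sum_{j<s}d_j .
\]

\begin{lemma}\label{llik}
\begin{itemize}
\item[a)] If $k\le r$, then given $\cI$ the data have density $e^{\Lambda(\cI)}$ with respect to the law $\PP_0$ of $N$ independent uniform points.
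\item[b)] Reveal the points of a fixed set $S$, $|S|\le r$, one at a time, inliers first. The increments of $\Lambda$ are independent. The increment after $j$ points has the law of $\lin_j$ for an inlier and of $\lout_j$ for an outlier. The outlier increments are independent of all inliers.
\item[c)] The law of $\lin_j$ has density $e^y$ with respect to that of $\lout_j$. In particular $\EE e^{\lout_j}=1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lest}
Let $s\to\infty$ with $\limsup s/r<1$. The following hold uniformly in $j<s$.
\begin{itemize}
\item[a)] $d_j$ is nondecreasing in $j$, $d_j\ge w_jD$, and $K_s\ge(1-o(1))s^2Dh(s/n)$. If $s\delta=o(n)$, both bounds are equalities up to a factor $1+o(1)$.
\item[b)] $\operatorname{var}(\lin_j)\le Cs\delta^2$, and $\log\EE e^{\theta(\lin_j-d_j)}\le Cs\delta^2\theta^2$ for $|\theta|\delta\le1/C$.
\item[c)] If $\delta\to0$ and $\theta\in[0,1]$, then $\log\EE e^{-\theta\lin_j}$ and $\log\EE e^{\theta\lout_j}$ both equal $-(1+o(1))\theta(1-\theta)w_jD$.
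\end{itemize}
\end{lemma}

\subsection{Identification of the outliers}
\begin{theorem}\label{toip}
Let $n,N\ge3$ and $\alpha\in[1/N,1)$. Suppose the outliers are independent, uniform on $\mathbb S^{n-1}$, and independent of the inliers, which may be arbitrary. Then both versions of ROSA have OIP($\alpha$), and $\hI\supseteq\hI_0$ always.
\end{theorem}
\begin{proof}
The inclusion holds by construction. By Lemma \ref{lang}, a pair containing an outlier has $\phi_{ij}\le\zeta$ with probability at most $1/(N^2(N-1))$. There are at most $N(N-1)/2$ pairs, so $\hI_0$ contains an outlier with probability at most $1/(2N)\le\alpha/2$.

Condition on the blocks and let $i\in F_b$ be an outlier. It passes the span test with probability zero. It is independent of $\bP_{S_{b,t}}$, whose rank is at most $t$, so $\|\bP_{S_{b,t}}\bx_i\|^2$ is stochastically at most Beta$(\frac t2,\frac{n-t}2)$. A union bound over $t$ gives $\PP(p_i\le u)\le u$.

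Suppose step 5 accepts an outlier. If $j^*>m/2$, some outlier has $p_i\le\alpha/(4m)$, an event of probability at most $\alpha/4$. If $j^*\le m/2$, at most $j^*-1$ of the $p_i$ exceed $\alpha/8$, so more than $m/2$ outliers have $p_i\le\alpha/8$. By Markov's inequality this also has probability at most $\alpha/4$. The three bounds add to at most $\alpha$.
\end{proof}

\begin{remark}
ROMA alone fails at high rank. Since $C_N^2=(6+o(1))L$, Lemma \ref{lang} shows that a given inlier belongs to $\hI_0$ with probability at most
\[
N\exp\Big(-\frac{C_N^2(r-2)}{2(n-2)}\Big)=N^{1-3r/n+o(1)} .
\]
This tends to zero when $r\ge(1/3+\epsilon)n$.
\end{remark}

\subsection{Guarantees for exact recovery}\label{sach}
The sufficient condition is that, for some fixed $\epsilon>0$,
\begin{equation}\label{eabove}
kD\ge T(\kappa)+\epsilon L .
\end{equation}
We have $\EE\sum_b|\cI\cap F_b|^2\le k+k^2/B$, and therefore
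\begin{equation}\label{eblock}
\max_b|\cI\cap F_b|=o_P(k).
\end{equation}
Call a sequence $t\in\cG$ \emph{suitable} if, for some fixed $\eta>0$ and all large $N$,
\begin{equation}\label{esuit}
\eta k\le t\le(1-\eta)\min(k,r),\qquad w_tD\ge(1+\eta)A .
\end{equation}
Note that then $tD\ge\eta w_tD\ge\eta L$. The next four lemmas are proved in Appendix \ref{appB}.

\begin{lemma}\label{lt}
Assume (\ref{eabove}), $k\le n$ and $k\le(1+o(1))r$. There is a suitable $t$ which also satisfies $tDh(t/n)\ge(1+\eta)\log(N/k)$.
\end{lemma}

\begin{lemma}\label{lcore}
If $t$ is suitable and $\max_b|S_{b,t}\cap\cO|=o_P(t)$, then ROSA is exact.
\end{lemma}

\begin{lemma}\label{lvol}
For $t$ as in Lemma \ref{lt}, the sets chosen by ROSA\_V satisfy $\max_b|S_{b,t}\cap\cO|=o_P(t)$.
\end{lemma}

\begin{lemma}\label{lcoh}
Let $R=k^2\nu^2/N$. There is a set of ``bad'' indices, of expected size at most $N(2e^{-R/1800}+e^{-c/64})$, such that w.h.p., in all $B$ rankings of ROSA\_C, every good inlier precedes every good outlier.
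\end{lemma}

\begin{theorem}\label{tach}
If (\ref{eabove}) holds, or if $k>r$, then ROSA\_V is exact.
\end{theorem}
\begin{proof}
If $k>r$, each inlier lies almost surely in the span of $r\le n-1$ other inliers. Hence its $p_i$ is zero, and (\ref{estep}) and Theorem \ref{toip} apply. If $k\le r$, combine Lemmas \ref{lt}, \ref{lvol} and \ref{lcore}.
\end{proof}

\begin{theorem}\label{tfast}
ROSA\_C is exact in each of the following cases:
\begin{itemize}
\item[a)] $R/L\to\infty$ and $n-r\ge128L$;
\item[b)] (\ref{eabove}) holds, $k\le n$ and $R/\log(eN/k)\to\infty$;
\item[c)] (\ref{eabove}) holds, $k\le n$ and $(1-\gamma)L/\log L\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
a) By Lemma \ref{lcoh}, w.h.p.\ no index is bad. If $k\ge2r$, then by (\ref{eblock}) each span test uses at least $r$ inliers. These span $\cU$, so every inlier has $p_i=0$. If $k<2r$, let $t$ be the largest grid point not exceeding $k/4$. By (\ref{eD}), $w_tD\ge t\nu^2/4\ge R/20$, so $t$ is suitable. W.h.p.\ no $S_{b,t}$ contains an outlier, and Lemma \ref{lcore} applies.

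b) Here $c\ge k\nu=\sqrt{NR}$, so $c/L\to\infty$, and the number of bad indices is $o_P(k)$. If $k\le(1+o(1))r$, take $t$ from Lemma \ref{lt}. W.h.p.\ at least $t$ good inliers lie outside each block. Then every outlier in $S_{b,t}$ is bad, and Lemma \ref{lcore} applies. Otherwise we may assume $\liminf k/r>1$. Then $\nu$ is bounded below, so $R/L\to\infty$ if $k\ge N^{2/3}$. If $k<N^{2/3}$, the same follows from the hypothesis. Thus a) applies.

c) By (\ref{eD}) and (\ref{eabove}), $R\ge(1-\gamma)\min\{k/4,\epsilon L\}$, so $R/\log L\to\infty$. Eventually $eN/k\le L$, so b) applies.
\end{proof}

\subsection{Optimality of the threshold}\label{sconv}
Let $\Delta_i=\Lambda(\cI)-\Lambda(\cI\setminus\{i\})$ for $i\in\cI$. This is the log likelihood ratio for the label of $i$ when all other labels are known. The following lemma, proved in Appendix \ref{appC}, counts the inliers for which it is small.

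\begin{lemma}\label{lweak}
Suppose $\limsup\kappa<1$, $\log k/L\to a_1>0$ and $w_kD/L\to\lambda<\infty$. Fix $\theta\in(0,1)$ with $\lambda\theta^2<a_1$, fix $\xi>0$, and put $y=(\lambda(1-2\theta)+\xi)L$.
\begin{itemize}
\item[a)] W.h.p.\ at least $N^{a_1-\lambda\theta^2-\xi}$ inliers have $\Delta_i\le y$.
\item[b)] $\PP(\lout_{k-1}\ge-y)\ge N^{-\lambda\theta^2-o(1)}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{tconv}
Fix $\epsilon\in(0,1)$. Suppose $kD\le T(\kappa)-\epsilon L$ and $m/\alpha\ge N^\epsilon$, the latter being automatic for $\alpha=1/N$. Consider any algorithm, possibly randomized and possibly given $r$, that has OIP($\alpha$) under Assumption \ref{a1} for every number of inliers. Then $\PP(\hI=\cI)\to0$.
\end{theorem}
\begin{proof}
Since $T(\kappa)\ge\epsilon L$, we have $\limsup\kappa<1$. By (\ref{eD}), $k\nu^2\le k\delta\nu\le24L$. Hence
\[
k\delta=k\nu+k\delta\nu\le\sqrt{24kL}+24L=o(n),\qquad k\delta^2\le24L(1+\delta)=o(L^2).
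\]
Also $k/r=\kappa+k\delta/n$ has limit superior below one. So Lemma \ref{lest} applies with $s=k$, with asymptotic equality in part a). We may assume that the maximum defining $T(\kappa)$ is always attained by the same term.

\emph{The second term.} Here $K_k\le k\log(N/k)-\epsilon kL/3$, and $\operatorname{var}\Lambda(\cI)=o(kL^2)$. Let $u=k\log(N/k)-\epsilon kL/4$. By Lemma \ref{llik}a),
\[
\PP(\hI=\cI)\le\PP(\Lambda(\cI)>u)+\binom Nk^{-1}\sum_{|S|=k}e^u\,\PP_0(\hI=S).
\]
The first summand tends to zero by Chebyshev's inequality. The second is at most $e^u(k/N)^k$, which also tends to zero.

\emph{The first term.} Apply OIP($\alpha$) with $k-1$ inliers. If the inlier set is $S\setminus\{i\}$, the output $S$ contains an outlier. Therefore
\[
\alpha\ge\binom N{k-1}^{-1}\sum_{|S|=k}\sum_{i\in S}\EE_0\big[\mathbf 1\{\hI=S\}e^{\Lambda(S\setminus\{i\})}\big]
=\frac{m+1}k\,\EE\Big[\mathbf 1\{\hI=\cI\}\sum_{i\in\cI}e^{-\Delta_i}\Big],
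\]
where the last expectation is with $k$ inliers. Thus $W=\frac m{\alpha k}\sum_{i\in\cI}e^{-\Delta_i}$ satisfies $\EE[W\mathbf 1\{\hI=\cI\}]\le1$. It suffices to show that $W\to\infty$ in probability.

We may assume that $w_kD/L\to\lambda$, $\log k/L\to a_1$ and $\log(m/\alpha)/L\to a_2>0$. The hypothesis gives $\sqrt\lambda<\sqrt{a_1}+\sqrt{a_2}$. Each $\Delta_i$ has mean $(\lambda+o(1))L$ and variance $o(L^2)$.

If $\lambda<a_2$, then w.h.p.\ at least half of the $\Delta_i$ are below $(\lambda+a_2)L/2$, and so $W\to\infty$. If $\lambda\ge a_2$, then $a_1>0$, and Lemma \ref{lweak}a) gives w.h.p.
\[
\frac{\log W}L\ge a_2-\lambda(1-\theta)^2-2\xi-o(1).
\]
As $\theta$ increases to $\min\{1,\sqrt{a_1/\lambda}\}$, the term $\lambda(1-\theta)^2$ tends to $(\sqrt\lambda-\sqrt{a_1})_+^2<a_2$. So the right side is bounded below by a positive constant for suitable $\theta$ and $\xi$.
\end{proof}

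\begin{corollary}\label{cor}
Let $\alpha=1/N$. Each of the following is a sharp threshold. If the left side is at least $1+\epsilon$ times the right side, ROSA\_V is exact. If it is at most $1-\epsilon$ times the right side, every algorithm as in Theorem \ref{tconv} has $\PP(\hI=\cI)\to0$.
\begin{itemize}
\item[a)] If $\gamma\to\gamma_0\in(0,1)$ and $\limsup\kappa<1$: $\ n-r=(2+\sqrt8)\sqrt{n(n-k)L/k}$. Here ROSA\_C also attains the threshold.
\item[b)] If $r/n\to\rho\in(0,1)$: $\ k=4L/(1/\rho-1+\log\rho)$.
\item[c)] If $n-r=o(\sqrt{nL})$: $\ k=n$.
\end{itemize}
\end{corollary}
\begin{proof}
In a), $T(\kappa)\sim(1-\kappa)(1+\sqrt2)^2L$. Moreover $D$ increases with $c$, and $D\sim\nu^2/4$ near the threshold. In b), $T(\kappa)\sim2L$ whenever $k=O(L)$, and (\ref{eabove}) holds if $k/L\to\infty$. In c), $k\le(1-\epsilon)n$ gives $kD=o(L)$ and $T(\kappa)\ge\epsilon L$, while $k\ge n$ gives $k>r$. Now apply Theorems \ref{tach}, \ref{tfast} and \ref{tconv}.
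\end{proof}

\subsection{The cost of being parameter free}
Theorem \ref{tconv} shows that knowing $r$ does not help. An algorithm that also knows $k$ needs OIP($\alpha$) for that $k$ only. It can then recognize ambiguous data and discard everything, as in Forney's erasure decoding \cite{For}.

\begin{theorem}\label{tprice}
Let $\gamma\to\gamma_0\in(0,1)$, $\limsup\kappa<1$ and $\alpha=N^{-\sigma+o(1)}$ with $\sigma\in[0,1]$. Let $n-r=(\tau+o(1))\sqrt{n(n-k)L/k}$ with $\tau>0$, and consider algorithms that are given $r$ and $k$.
\begin{itemize}
\item[a)] If $\tau>2+\sqrt{4+2\sigma}$, some algorithm has OIP($\alpha$) and is exact.
\item[b)] If $\tau<2+\sqrt{4+2\sigma}$, every algorithm with OIP($\alpha$) has $\PP(\hI=\cI)\to0$. If $\tau<4$, this holds for all algorithms.
\end{itemize}
\end{theorem}
By Theorems \ref{tfast} and \ref{tconv}, the parameter free constant in this setting is $2+\sqrt{4+4\sigma}$. At $\alpha=1/N$ the two constants are $2+\sqrt6$ and $2+\sqrt8$. If $\alpha\to0$ slowly both equal $4$, so ROSA\_C is then optimal among all algorithms.
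\begin{proof}
We have $\delta\to0$ and $w_kD/L\to\lambda=\tau^2/4$. The inequality $\tau>2+\sqrt{4+2\sigma}$ is equivalent to $2\lambda-4\sqrt\lambda>\sigma$. By Lemma \ref{llik}a), the posterior probability of the true set is $1/(1+Z)$, where
\[
Z=\sum_{|S|=k,\ S\ne\cI}e^{\Lambda(S)-\Lambda(\cI)} .
\]

a) Output a $k$-set with posterior probability at least $1-\alpha$ if there is one, and the empty set otherwise. This rule has OIP($\alpha$), and it outputs $\cI$ when $Z\le\alpha<1/2$. Let $\theta=\lambda^{-1/2}<1/2$. If $|S\setminus\cI|=l$, reveal $S\cap\cI$ first and use Lemmas \ref{llik}b) and \ref{lest}c) to get
\[
\log\EE e^{\theta(\Lambda(S)-\Lambda(\cI))}=-(2+o(1))\theta(1-\theta)D\sum_{j=k-l}^{k-1}w_j .
\]
For $l\le k/\sqrt L$ this equals $-l(2\sqrt\lambda-2+o(1))L$, and there are at most $N^{2l}$ such sets. For larger $l$ it is at most $-N\sqrt L/C$, and there are at most $2^N$ sets in all. Since $x\mapsto x^\theta$ is subadditive, $\EE Z^\theta\le N^{4-2\sqrt\lambda+o(1)}$. Markov's inequality gives
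\[
\PP(Z>\alpha)\le N^{\sigma/\sqrt\lambda+4-2\sqrt\lambda+o(1)}\to0 .
\]

b) Any wrong output of size $k$ contains an outlier. Hence
\[
\PP(\hI\not\subseteq\cI)\ge\binom Nk^{-1}\sum_{S}\sum_{S'\ne S}\EE_0\big[\mathbf 1\{\hI=S\}e^{\Lambda(S')}\big]=\EE\big[Z\,\mathbf 1\{\hI=\cI\}\big],
\]
with sums over $k$-sets. It suffices to show that $Z/\alpha\to\infty$ in probability, and that $Z\to\infty$ when $\lambda<4$.

Use Lemma \ref{lweak} with $a_1=1$. The inlier $i$ minimizing $\Delta_i$ has $\Delta_i\le y$ w.h.p. Given the inliers, the increments of $\Lambda$ on adding one outlier to $\cI\setminus\{i\}$ are $m=N^{1+o(1)}$ independent copies of $\lout_{k-1}$. So w.h.p.\ one of them is at least $-y$, and then $Z\ge e^{-2y}$. Let $\xi\downarrow0$ and $\theta\uparrow\min\{1,\lambda^{-1/2}\}$. The exponent $-2y/L$ tends to $4\sqrt\lambda-2\lambda$ if $\lambda\ge1$ and to $2\lambda$ otherwise. This limit exceeds $-\sigma$, and it is positive when $\lambda<4$.
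\end{proof}

\section{Conclusion}
We have located the threshold $kD=T(\kappa)$ at which the outlier guarantee of \cite{MK} becomes compatible with keeping all inliers, and given a parameter free rule that attains it. Inliers can be identified even when they are too few to span their subspace, although the subspace itself is then not determined. The outlier guarantee allows noisy or otherwise arbitrary inliers, but the threshold is proved only for noiseless inliers and unstructured outliers. Outside the cases of Theorem \ref{tfast} we attain it only by exhaustive search.

\appendices
\section{Proofs of Lemmas \ref{lang} to \ref{lest}}\label{appA}
\begin{proof}[\textbf{Proof of Lemma \ref{lang}}]
The variable $\frac\pi2-\phi$ has density proportional to $\cos^{n'-2}v$ on $[0,\frac\pi2]$ \cite{CFJ}. Its ratio to the density of $|\mathcal N(0,\frac1{n'-2})|$ is nonincreasing, because $\tan v\ge v$. Hence $\frac\pi2-\phi$ is stochastically smaller than that variable.
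\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lquad}}]
Take $\bx=\bg/\|\bg\|$. Then $\EE[\bg^T\bH\bg\mid\bx]=n'\bx^T\bH\bx$, and a) is Jensen's inequality.

For b), we may assume $\tr\bH=\mu n'$ by scaling $\bH$ down. Let $\theta=(z-\mu)/(z(1-z))$. In both cases the event implies $\theta\,\bg^T(\bH-z\mathbf I)\bg\ge0$. If $h_i\in[0,1]$ are the eigenvalues of $\bH$, its probability is therefore at most
\[
\EE e^{\theta\bg^T(\bH-z\mathbf I)\bg/2}=\prod_i\big(1-\theta(h_i-z)\big)^{-1/2}\le\Big(\frac\mu z\Big)^{-\mu n'/2}\Big(\frac{1-\mu}{1-z}\Big)^{-(1-\mu)n'/2}.
\]
The last step uses the concavity of $x\mapsto\log(1-\theta(x-z))$ on $[0,1]$. The right side is $e^{-n'\kl(\mu,z)/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{llik}}]
Let $\mathcal W$ be the span of the first $j<r$ points. Adding a point multiplies the Gram determinant by its squared distance $V$ from $\mathcal W$. For an inlier that follows inliers, $V\sim V_{j,r}$ given $\cU$ and the earlier points. For an outlier, $V\sim V_{j,n}$ given all inliers and the earlier points. This proves b). The ratio of these two Beta densities is proportional to $V^{-c/2}$, so it equals $V^{-c/2}e^{-\psi_j(c)}$. This proves c).

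For a), the first inlier is uniform on $\mathbb S^{n-1}$. Write each later one as $\sqrt{1-V}\,\mathbf e+\sqrt V\,\mathbf v$ with unit vectors $\mathbf e\in\mathcal W$ and $\mathbf v\in\cU\cap\mathcal W^\perp$. Given $\cU$ and the earlier inliers, $V,\mathbf e,\mathbf v$ are independent and both directions are uniform. Given only the earlier inliers, $\cU\cap\mathcal W^\perp$ is a uniform subspace of $\mathcal W^\perp$ by rotation invariance, so $\mathbf v$ is uniform in $\mathcal W^\perp$. A uniform point of $\mathbb S^{n-1}$ has the same description with $V\sim V_{j,n}$. The conditional density is thus $V^{-c/2}e^{-\psi_j(c)}$, and the product over $j<k$ is $e^{\Lambda(\cI)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lest}}]
Up to a constant, $\psi_j(n-y)=\log\Gamma(\frac{y-j}2)-\log\Gamma(\frac y2)$ for $y>j$. The trigamma series gives
\[
\psi_j''(n-y)=\int_{y-j}^y\sum_{l\ge0}\frac2{(v+2l)^3}\,dv ,
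\]
which increases with $j$. The sum lies between $\frac1{2v^2}$ and $\frac1{2v^2}(1+\frac4v)$. Hence
\begin{equation}\label{epsi}
\frac j{2y(y-j)}\le\psi_j''(n-y)\le\Big(1+\frac4{y-j}\Big)\frac j{2y(y-j)} .
\end{equation}
For $y\in[r,n]$ this gives $\psi_j''(n-y)\ge w_j/(2y^2)$. If $s\delta=o(n)$ there is asymptotic equality, since $0\le j/y-j/n\le s\delta/n$ and $r-s\to\infty$. By Lemma \ref{llik}c),
\begin{equation}\label{ecgf}
\log\EE e^{\theta\lout_j}=\log\EE e^{(\theta-1)\lin_j}=\psi_j(\theta c)-\theta\psi_j(c).
\end{equation}

a) Differentiating (\ref{ecgf}) at $\theta=1$ gives $d_j=c\psi_j'(c)-\psi_j(c)=\int_r^n(n-y)\psi_j''(n-y)\,dy$. Now use $\int_r^n\frac{n-y}{2y^2}\,dy=D$ and $\sum_{j<s}w_j\sim s^2h(s/n)$.

b) The centered cumulant generating function of $\lin_j$ is $\psi_j(c+\theta c)-\psi_j(c)-\theta c\psi_j'(c)$. By (\ref{epsi}), $\psi_j''\le Cs/r^2$ within distance $(r-s)/2$ of $c$. Taylor's theorem gives both claims.

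c) Since $\psi_j(0)=0$, the right side of (\ref{ecgf}) equals $-\theta(1-\theta)c^2\psi_j''(u)/2$ for some $u\in[0,c]$. As $\delta\to0$, $c^2\psi_j''(u)/2=(1+o(1))w_jD$. Apply this at $\theta$ and at $1-\theta$.
\end{proof}

\section{Proofs of results in Section \ref{sach}}\label{appB}
\begin{proof}[\textbf{Proof of Lemma \ref{lt}}]
Let $t$ be the largest grid point not exceeding $(1-\eta_0)k$, so that $t\sim(1-\eta_0)k$. The functions $T(\cdot)/L$ are equicontinuous and bounded by $6$. Hence for a small enough fixed $\eta_0$,
\[
tD\ge(1-2\eta_0)(T(\kappa)+\epsilon L)\ge T(t/n)+\epsilon L/2\ge(1+\epsilon/12)\,T(t/n).
\]
All the claims follow with $\eta=\min\{\eta_0/2,\epsilon/12\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lcore}}]
\emph{Step 1: the selected spans are close to $\cU$.} Fix $\xi_0>0$ and a $t$-set $S$ with at most $\xi_0t$ outliers. Apply Gram--Schmidt to $S$, inliers first. Then $\tr(\bP_S\bP_{\cU^\perp})$ is the sum of $\|\bP_{\cU^\perp}\mathbf q\|^2$ over the vectors $\mathbf q$ produced by the outliers.

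Given $\cU$ and the earlier points, each such $\mathbf q$ is uniform on the sphere of a space of dimension at least $n-t\ge\eta n$. The compression of $\bP_{\cU^\perp}$ to that space has rank at most $c$ and norm at most one. By Lemma \ref{lquad}a), the conditional mean of $\exp(\frac{\eta n}4\|\bP_{\cU^\perp}\mathbf q\|^2)$ is at most $2^{c/2}$. Therefore
\[
\EE\exp\Big(\frac{\eta n}4\tr(\bP_S\bP_{\cU^\perp})\Big)\le e^{\xi_0tc/2}.
\]
There are at most $2^kN^{\xi_0t}$ such sets. With probability at least $1-(2/e)^k$, all of them satisfy
\[
\frac{\eta n}4\tr(\bP_S\bP_{\cU^\perp})\le\xi_0tc/2+\xi_0tL+k .
\]
Now $\eta L\le tD\le r\delta/2=c/2$, and hence also $k=o(tc)$. So the right side is at most $C\xi_0tc$, with $C$ independent of $\xi_0$. As $\xi_0$ is arbitrary, the hypothesis of the lemma gives
\begin{equation}\label{eleak}
\max_b\tr(\bP_{S_{b,t}}\bP_{\cU^\perp})=o_P(tc/n).
\end{equation}

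\emph{Step 2: the test.} Define $\xi>0$ by $1-3\xi=(1+\eta)^{-1/2}$, and put
\[
\beta=\xi+\sqrt{\frac{\log(m/\alpha)}{w_tD}},\qquad \beta'=1-\xi-\beta\ge\xi+\sqrt{\frac{\log k}{w_tD}} ,
\]
where the inequality follows from (\ref{esuit}). Let
\[
\mu_0=t/n,\qquad z=\mu_0(1+\beta\delta),\qquad \mu_1=\mu_0(1+(1-\xi)\delta).
\]
Then $\mu_0<z<\mu_1\le t/r<1$. Substituting $y=\mu_0(1+\beta\delta u)$ in the integral defining $\kl$,
\[
\frac n2\kl(\mu_0,z)\ge\frac{w_t\beta^2\delta^2}2\int_0^1\frac{u\,du}{1+\beta\delta u}\ge\beta^2w_tD\ge\log\frac m\alpha+\xi^2L .
\]
By Lemma \ref{lquad}b), $|\cG|Q_t(z)\le|\cG|N^{-\xi^2}\alpha/m\le\alpha/(8(m+1))$ for large $N$. In view of (\ref{estep}) and Theorem \ref{toip}, it remains to show that w.h.p.\ $\|\bP_{S_{b,t}}\bx_i\|^2>z$ for every $b$ and every inlier $i\in F_b$.

Since $r\mu_1=t-\xi tc/n$, (\ref{eleak}) shows that w.h.p.\ $\tr(\bP_{S_{b,t}}\bP_\cU)\ge r\mu_1$ for all $b$. For a given $b$, this event is determined by $\cU$, the blocks and the points outside $F_b$. Given these, an inlier in $F_b$ is uniform on the sphere of $\cU$. Apply Lemma \ref{lquad}b) to the compression of $\bP_{S_{b,t}}$ to $\cU$. On that event the inlier fails with conditional probability at most $e^{-E}$, where
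\[
E=\frac r2\kl(\mu_1,z)\ge\frac{r(\mu_1-z)^2}{4(t/r)(1-\mu_0)}=\frac{\beta'^2w_t\nu^2}4\ge\frac{\beta'^2w_tD}{(1+\delta)^2}.
\]
If $\delta\to0$, then $E\ge(1-o(1))(\log k+\xi^2L)$. If $\delta$ is bounded below, then $E\ge\xi^2t\nu^2/4\ge k/C$. In both cases $ke^{-E}\to0$, and a union bound over the inliers completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lvol}}]
Fix $\xi>0$, and let $S_1\subseteq\cI$ with $|S_1|\le t$. Use Lemmas \ref{llik}b) and \ref{lest}b) with $\theta=\pm\xi_1\nu/\delta$, for a small fixed $\xi_1>0$. Together with (\ref{eD}) they give
\[
\PP\big(|\Lambda(S_1)-K_{|S_1|}|>\xi t^2D\big)\le2\exp\big(-(\xi\xi_1/4-C\xi_1^2)\,t^2\nu^2\big).
\]
Choose $\xi_1$ so that the bracket is positive. Since $t\nu^2\ge\min\{t/4,tD\}\to\infty$ and $t\ge\eta k$, the bound is $o(2^{-k})$. Also $K_t\ge(\frac12-o(1))t^2D$. Hence
\begin{equation}\label{econc}
\max_{S_1\subseteq\cI,\ |S_1|\le t}|\Lambda(S_1)-K_{|S_1|}|=o_P(K_t).
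\end{equation}

For any $t$-set $S$, Lemma \ref{llik} gives $\EE e^{\Lambda(S)-\Lambda(S\cap\cI)}=1$. The number of $t$-sets with exactly $l$ outliers is at most $2^kN^l/l!\le(2e)^k(N/k)^l$. By Markov's inequality, except with probability $(t+1)(2/e)^k$, every $t$-set $S$ satisfies
\[
\Lambda(S)\le\Lambda(S\cap\cI)+l\log(N/k)+2k,\qquad l=|S\cap\cO| .
\]
Because $d_j$ is nondecreasing, $K_{t-l}\le(1-l/t)K_t$. Moreover $k=o(K_t)$. Combining these facts with (\ref{econc}), uniformly in $S$,
\[
\Lambda(S)\le K_t-\frac lt\big(K_t-t\log(N/k)\big)+o_P(K_t).
\]
By Lemmas \ref{lest}a) and \ref{lt}, the bracket is at least $K_t/C$.

The set $S_{b,t}$ maximizes $\Lambda$ over the $t$-sets outside $F_b$. By (\ref{eblock}), w.h.p.\ one of these sets consists of inliers, for every $b$. So (\ref{econc}) gives $\Lambda(S_{b,t})\ge K_t-o_P(K_t)$, which forces $l=o_P(t)$ uniformly in $b$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lcoh}}]
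The ranking for block $b$ is unchanged if we use the scores
\[
s_j^b=\sum_{l\notin F_b,\ l\ne j}\big(n(\bx_j^T\bx_l)^2-1\big).
\]
Fix $j$, and condition on $\cU$, $\bx_j$ and the blocks. The variables $n(\bx_j^T\bx_l)^2$, $l\ne j$, are then independent. Their means are $v_l=1$ for $l\in\cO$ and $v_l=\frac nr\|\bP_\cU\bx_j\|^2\le1+\delta$ for $l\in\cI$. By Lemma \ref{lquad}a) and the usual $\chi^2_1$ bound, their centered moment generating functions are at most $e^{2v_l^2\theta^2}$ for $|\theta|v_l\le1/4$.

Order the indices block by block, and let $M_j$ be the largest absolute partial sum of the centered variables. Doob's maximal inequality, with $u=k\delta/15$ and $\theta=\pm u/(4N(1+\delta)^2)$, gives
\[
\PP(M_j\ge u)\le2\exp\Big(-\frac{u^2}{8N(1+\delta)^2}\Big)=2e^{-R/1800}.
\]
Call $j$ bad if $M_j\ge u$, or if $j$ is an outlier with $\|\bP_{\cU^\perp}\bx_j\|^2\le3\nu/4$. Since $\kl(\nu,3\nu/4)\ge\nu/32$, Lemma \ref{lquad}b) bounds the probability of the latter event by $e^{-c/64}$.

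For a good $j$, each $s_j^b$ is within $3M_j<k\delta/5$ of its conditional mean. For a good outlier, that mean is at most $k\delta/4$. For an inlier it is $(|\cI\setminus F_b|-1)\delta$, which by (\ref{eblock}) w.h.p.\ exceeds $3k\delta/4$ for all $b$. So good inliers score above $k\delta/2$ and good outliers score below it.
\end{proof}

\section{Proof of the result in Section \ref{sconv}}\label{appC}
\begin{proof}[\textbf{Proof of Lemma \ref{lweak}}]
The hypotheses give $D=O(L/k)\to0$, so $\delta\to0$ and $\limsup k/r<1$. Let $Y$ be $\lin_j$ or $-\lout_j$, where $j<k$ and $j\sim k$. By Lemma \ref{lest}c),
\[
L^{-1}\log\EE e^{-uY}\to-\lambda u(1-u)\qquad(0<u<1).
\]
We use the standard tilting argument. Under the law tilted by $e^{-\theta Y}$, Chernoff's bound with $u$ close to $\theta$ shows that $Y/L\to\lambda(1-2\theta)$ in probability. Undoing the tilt, for every fixed $\xi'>0$,
\[
\PP\big(|Y/L-\lambda(1-2\theta)|\le\xi'\big)\ge N^{-\lambda\theta(1-\theta)+\theta\lambda(1-2\theta)-\theta\xi'-o(1)}=N^{-\lambda\theta^2-\theta\xi'-o(1)}.
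\]
As $\xi'$ is arbitrary,
\begin{equation}\label{etilt}
\PP(Y\le y-\xi L/2)\ge N^{-\lambda\theta^2-o(1)} .
\end{equation}
This proves b).

For a), let $J$ consist of the first $\lceil k/L\rceil$ inliers, and let $\mathcal W$ be the span of the other $j=k-|J|$ inliers. For $i\in J$ put
\[
Y_i=\Lambda\big((\cI\setminus J)\cup\{i\}\big)-\Lambda(\cI\setminus J),
\]
and write $\bP_{\mathcal W^\perp}\bx_i=\sqrt{V_i}\,\mathbf v_i$ with $\|\mathbf v_i\|=1$. Given $\cU$ and $\mathcal W$, all the $V_i$ and $\mathbf v_i$ are independent, and the $\mathbf v_i$ are uniform on the sphere of $\cU\cap\mathcal W^\perp$. Each $Y_i$ is a function of $V_i$, so the $Y_i$ are independent copies of $\lin_j$. By (\ref{etilt}) and binomial concentration, w.h.p.\ at least $N^{a_1-\lambda\theta^2-o(1)}$ of them are at most $y-\xi L/2$.

The squared distance from $\bx_i$ to the span of all other inliers equals $V_i$ times the squared distance from $\mathbf v_i$ to the span of the other $\mathbf v_l$, $l\in J$. Hence $\Delta_i-Y_i$ is a function of the Gram matrix of the $\mathbf v_l$, and is independent of $(Y_l)_{l\in J}$. By Lemma \ref{lest}, its mean is $d_{k-1}-d_j=o(L)$. Its variance is at most $\operatorname{var}\Delta_i\le Ck\delta^2=O(L)$. By Chebyshev's and Markov's inequalities, w.h.p.\ at least half of the indices found above also satisfy $\Delta_i-Y_i\le\xi L/2$. For these indices $\Delta_i\le y$.
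\end{proof}

\end{document}
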